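\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\St}{\mathbf{St}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title{Nearly tight matrix-vector bounds for preconditioned eigenspace
computation on the generalized Stiefel manifold}
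\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian methods for the constraint $X^{\T}BX=I_p$ avoid inverting $B$ by
using a preconditioner $M$, which is usually judged by the condition number of
the pencil $(B,M)$. We determine, up to logarithmic factors, what a
preconditioner is worth for two central problems with this constraint: finding
the dominant $p$-dimensional eigenspace of a pencil $(A,B)$, and canonical
correlation analysis. Let the eigenvalues of $(B,M)$ lie in an arbitrary
compact set $E$ of positive numbers, and let $N_E(\delta)$ be the worst-case
number of conjugate gradient steps for tolerance $\delta$ on $E$. For a
sufficiently small gap $\gamma$, the number of products with $A$ and $B$ needed
for accuracy $\varepsilon$ is
$(p+N_E(2^{-p}))\,\gamma^{-1/2}\log(1/\varepsilon)$, up to factors logarithmic
in $p$, $1/\gamma$ and the condition number. The result concerns exact
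arithmetic and the worst case over all dimensions, with a warm start and a known
location of the gap. The lower bound holds for all randomized algorithms, and
the upper bound is attained by a momentum method on the manifold. It follows
that the ranking of two preconditioners can reverse as $p$ grows. It also
follows that, for some $E$, every method that multiplies whole blocks of $p$
columns loses a factor of order $p$.
\end{abstract}

\section{Introduction}

We study the cost of optimization under a generalized orthogonality constraint
when the constraint matrix can be applied to vectors but is too expensive to
factor. The model problem is
\begin{equation}\label{eq:problem}
\min\ -\Tr(X^{\T}AX)\quad\text{s.t.}\quad
X\in\St_B(p,d):=\{X\in\R^{d\times p}:X^{\T}BX=I_p\},
\end{equation}
where $A$ is symmetric and $B$ is symmetric positive definite (SPD). Its
minimizers span the dominant eigenspace of $(A,B)$. Canonical correlation
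analysis (CCA) is a special case.

In the standard metric $\Tr(\xi^{\T}B\eta)$, the Riemannian gradient involves
$B^{-1}$. Shustin and Avron~\cite{SA19} therefore developed the geometry of
$\St_B(p,d)$ for metrics defined by a preconditioner $M$. For CCA with $p=1$
they bounded the condition number of the Hessian by $\kappa(B,M)$ times an
inverse gap. They compared the design of $M$ to that of a preconditioner for a
Krylov solver, and left open both the choice of metric for $p>1$ and the
construction of effective preconditioners. Behind both questions lies a more
basic one. Given $M$, how cheaply can \eqref{eq:problem} be solved by
\emph{any} method?

For a single linear system the corresponding quantity is classical, and it
depends on more than the condition number. If the eigenvalues of $(B,M)$ lie in
a compact set $E\subseteq[1,\kappa]$, the worst-case number of preconditioned
conjugate gradient steps for tolerance $\delta$ is
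\begin{equation}\label{eq:NE}
N_E(\delta):=\min\Big\{\deg q:\ q\in\R[t],\ q(0)=1,\
\max_{t\in E}|q(t)|\le\delta\Big\};
\end{equation}
see~\cite{Greenbaum}. In this paper we find the analogue for
\eqref{eq:problem}, for every $E$ and every $p$.

Let $\cC(E,p,\gamma,\varepsilon)$ be the least number of queries
$x\mapsto(Ax,Bx)$ with which a randomized algorithm can find the dominant
eigenspace to accuracy $\varepsilon$. Here the eigenvalues of $(A,B)$ lie in
$[-1,1]$, the first $p$ are separated from the rest by a gap $\gamma$ at a known
location, and a starting point within angle $\pi/4$ is given. Arithmetic is
exact and the dimension is unrestricted. Section~\ref{sec:model} has the formal
definition.

\begin{thm}\label{thm:main}
There are absolute constants $c_1,c_2,\gamma_0>0$ with the following property.
Let $E\subseteq[1,\kappa]$ be nonempty and compact, $p\ge1$,
$0<\gamma\le\gamma_0$ and $0<\varepsilon\le1/10$. Put $N=N_E(2^{-p})$. Then
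\[
c_1\Big(p+\frac{N}{\log(2N)}\Big)\frac{\log(1/\varepsilon)}{\sqrt\gamma}
\ \le\ \cC(E,p,\gamma,\varepsilon)\ \le\
c_2\Big(p+N\log\frac{p\kappa}{\gamma}\Big)
\frac{\log(1/(\gamma\varepsilon))}{\sqrt\gamma}.
\]
\end{thm}

So the cost due to the gap and the cost due to the preconditioner multiply,
whatever the shape of $E$. This is the main content of the theorem. No
interleaving of inner and outer iterations, recycling of subspaces, or variable
metric built from $M$ and from queries avoids the product in the worst case.
Moreover, the quality of a preconditioner for $p$ columns is measured by its
iteration count at tolerance $2^{-p}$. This is of order $p\sqrt\kappa$ for the
interval $[1,\kappa]$ with $\kappa\ge2$, but it is at most $|E|$ for a finite
set, however large $p$ is.

We also show that of order $N_E(1/2)\gamma^{-1/2}\log(1/\varepsilon)$
sequential rounds of queries are necessary. The Riemannian gradient, conjugate
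gradient and trust-region methods built from the components in~\cite{SA19}
multiply $p$ columns in every round. On suitable sets $E$, all of them are
therefore suboptimal by a factor of order $p$ (Example~\ref{ex:nodes}).

The lower bound needs noncommuting matrices. If $M=I$, $E$ is finite and $A$
commutes with $B$, then Horner's rule applies a polynomial of degree $k$ in
$B^{-1}A$ to a vector with $k+|E|$ queries, so the two costs merely add. Our
hard instance lives on a Fock space, in which each application of $B^{-1}A$
poses a new linear system. We encode a run of an algorithm as a nilpotent
contraction. An accurate output forces its resolvent to grow quickly outside the
unit circle, whereas a small number of queries limits that growth.

\subsection{Related Work}

\paragraph{Riemannian Preconditioning.}
The geometry of orthogonality constraints is developed in~\cite{EAS}, and
preconditioning through the metric in~\cite{MS16}. Sketched metrics on the
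generalized Stiefel manifold are studied in~\cite{SA21}, and optimized metrics
for quadratic objectives in~\cite{PG26}. These works assess a metric by local
convergence or by the Hessian at the optimum. They do not compare against
arbitrary algorithms.

\paragraph{Algorithms for Generalized Eigenproblems.}
Ge et al.~\cite{Ge16} combine subspace iteration with inexact linear solves.
Allen-Zhu and Li~\cite{AL17} need $\widetilde O(p\sqrt{\kappa/\gamma})$
products with $B$. Momentum in subspace iteration, including inexact variants,
is analyzed in~\cite{Xu18,MJ19}. Our outer iteration belongs to this family,
and as in~\cite{Ge16} the inner solver acts on the residual. Our inner solver
reduces a Sylvester equation to one polynomial system followed by a recurrence.
Datta and Saad~\cite{DS91} used this device for observer equations.

\paragraph{Matrix-Vector Lower Bounds.}
The optimality of Krylov methods among deterministic algorithms goes back
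to~\cite{NY83,Chou87}. Randomized lower bounds are known for
eigenproblems~\cite{SER18,BHSW20}, for linear systems~\cite{BHSW20,DEM26,Sh26},
and for low-rank approximation~\cite{Zh26}. Building on~\cite{Chewi23},
Derezi\'nski, Epperly and Meyer~\cite{DEM26} also treat general spectral sets.
All these bounds concern one unknown matrix. We know of no published bound that
composes the gap of one pencil with an arbitrary spectral set of another. Our
proof borrows the creation operator of free probability~\cite{VDN}, the
characteristic function of a contraction~\cite{SNF}, Combes--Thomas
weights~\cite{CT73}, and the minimax proof of the hard-core lemma~\cite{Imp95}.

\section{Preliminaries}

\subsection{Notation and Basic Definitions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for
the Frobenius norm. The orthogonal projector onto a subspace $W$ is $P_W$. The
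product of the $p$ largest singular values of $Z$ is $\vol_p(Z)$. It is the
norm of the $p$th exterior power of $Z$, and so it is submultiplicative.

Throughout, $E\subseteq[1,\kappa]$ is nonempty and compact. For $0<\delta<1$
and integers $k\ge1$,
\begin{equation}\label{eq:Nfacts}
N_E(\delta^k)\le kN_E(\delta),\qquad N_E(\delta)\le|E|,\qquad
N_E(\delta)\le\big\lceil\tfrac12\sqrt\kappa\,\log(2/\delta)\big\rceil .
\end{equation}
The last inequality is the Chebyshev bound. The polynomial in \eqref{eq:NE} can
be taken of the form $\prod_i(1-w_it)$ with all $w_i\in[1/\kappa,1]$. Indeed,
replacing $w_i\in\mathbb C$ by its nearest point in that interval does not
increase $|1-w_it|=t\,|1/t-w_i|$ for any $t\in E$.

\subsection{The Query Model}\label{sec:model}

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $(A,B)$, with
$B$-orthonormal eigenvectors $v_1,\dots,v_d$. For $X\in\R^{d\times p}$ put
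\[
\err(X)^2:=\frac1p\sum_{i=1}^p\dist_B(v_i,\range X)^2 .
\]
If $X$ has rank $p$, let $\theta(X)$ be the largest principal angle between
$\range X$ and $\spn(v_1,\dots,v_p)$ in the $B$-inner product. Then
$\err(X)\le\tan\theta(X)$. We prove the lower bound for the weaker criterion
and the upper bound for the stronger one.

\begin{defn}\label{def:instance}
An \emph{$(E,p,\gamma)$-instance} consists of a dimension $d>p$, a symmetric
matrix $A$, SPD matrices $B$ and $M$, a number $\mu$ and a point
$X_0\in\St_B(p,d)$, such that
\begin{enumerate}
\item[(i)] all eigenvalues of $(B,M)$ lie in $E$;
\item[(ii)] $1\ge\lambda_1\ge\lambda_p\ge\mu+\gamma$ and
$\mu\ge\lambda_{p+1}\ge\lambda_d\ge-1$;
\item[(iii)] $\tan\theta(X_0)\le1$.
\end{enumerate}
\end{defn}

An algorithm is given everything except $A$ and $B$. A \emph{query} submits
$x\in\R^d$ and returns $Ax$ and $Bx$. All other computation is free and exact.
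A \emph{round} is a batch of queries chosen before any of their answers is
seen. The algorithm \emph{succeeds} on an instance if, with probability at
least $1/2$, it outputs $X\in\R^{d\times p}$ with $\err(X)\le\varepsilon$. We
define $\cC(E,p,\gamma,\varepsilon)$ as the least $K$ such that some algorithm
succeeds on every $(E,p,\gamma)$-instance with at most $K$ queries.

\section{A Preconditioned Method on the Generalized Stiefel Manifold}
\label{sec:upper}

In the standard metric, the Riemannian gradient of \eqref{eq:problem} at $X$ is
$-2B^{-1}G$, where $G=AX-BX\Theta$ and $\Theta=X^{\T}AX$. We first approximate
all $p$ columns of $B^{-1}G$ using one Krylov sequence. We then use the result
in a momentum iteration.

\subsection{Approximating the Standard Riemannian Gradient}

\begin{lem}\label{lem:solve}
Let the eigenvalues of $(B,M)$ lie in $E$, let $0<\eta\le1$, and put
$\vartheta=(\eta/(12p\kappa^2))^5$. Given $G\in\R^{d\times p}$, at most
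$2p+N_E(\vartheta^p)$ products with $B$ suffice to compute
$\xi\in\R^{d\times p}$ with
\begin{equation}\label{eq:solve}
\|B^{1/2}(\xi-B^{-1}G)\|\le\eta\,\|B^{-1/2}G\| .
\end{equation}
\end{lem}

\begin{proof}
By a congruence we may assume $M=I$. Put $\delta=\eta/(3\kappa)$, so that
$\vartheta=(\delta/(4p\kappa))^5$. It suffices to achieve
$\|\xi-B^{-1}G\|\le3\delta\|G\|$.

Let $n=N_E(\vartheta^p)$, and let $q(t)=\prod_{i=1}^n(1-w_it)$ with
$0<w_i\le1$ satisfy $|q|\le\vartheta^p$ on $E$. Let $h$ be the Taylor
polynomial of $1/q$ at $0$ of degree $p-1$. Its $j$th coefficient lies in
$[0,n^j]$, so $|h|\le p(n\kappa)^{p-1}$ on $E$. Moreover
$s(t):=(1-q(t)h(t))/t^p$ is a polynomial of degree at most $n-1$.

Let $g_1,\dots,g_p$ be the columns of $G$. Define the columns of $\xi$ by
\begin{equation}\label{eq:pack}
w=\sum_{j=1}^p\delta^{j-1}B^{p-j}g_j,\qquad \xi_1=s(B)w,\qquad
\xi_{j+1}=\frac{B\xi_j-g_j}{\delta}\quad(j<p).
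\end{equation}
With Horner's rule, the three steps take at most $p-1$, $n-1$ and $p-1$
products.

Compare with the matrix $\xi^*$ whose columns are
$\xi_j^*=\sum_{i=j}^p\delta^{i-j}B^{-(i-j+1)}g_i$. Since $\|B^{-1}\|\le1$ and
shifting columns does not increase the norm, we have
$\|\xi^*-B^{-1}G\|\le2\delta\|G\|$ and $\|\xi_1^*\|\le2\|G\|$. The $\xi_j^*$
obey the same recurrence as the $\xi_j$, and $\xi_1^*=B^{-p}w$. Hence
$\xi_j-\xi_j^*=-(B/\delta)^{j-1}q(B)h(B)\xi_1^*$, and
\[
\|\xi-\xi^*\|_F\le
2p^{3/2}\vartheta\,(\vartheta n\kappa^2/\delta)^{p-1}\|G\| .
\]
By \eqref{eq:Nfacts},
$n\le p\sqrt\kappa\log(2/\vartheta)\le p\sqrt{\kappa/\vartheta}$. Therefore
$\vartheta n\kappa^2/\delta\le1$. Also $2p^{3/2}\vartheta\le\delta$, which
completes the proof.
\end{proof}

\subsection{The Momentum Iteration}

Start from $X_0$ and $Y_0=0$. At step $k$, form $\Theta_k=X_k^{\T}AX_k$ and
$G_k=AX_k-BX_k\Theta_k$. Compute $\xi^{(k)}\approx B^{-1}G_k$ by
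Lemma~\ref{lem:solve}, and set
\begin{equation}\label{eq:iteration}
\begin{gathered}
\widehat X=2X_k\big(\Theta_k+(1-\mu)I_p\big)+2\xi^{(k)}-Y_k,\qquad
R_k=(\widehat X^{\T}B\widehat X)^{1/2},\\
X_{k+1}=\widehat XR_k^{-1},\qquad Y_{k+1}=X_kR_k^{-1}.
\end{gathered}
\end{equation}
The normalization is the one used in the polar retraction, so
$X_k\in\St_B(p,d)$ for all $k$.

\begin{lem}\label{lem:momentum}
Assume (ii) of Definition~\ref{def:instance} with $0<\gamma\le1$, and let
$\tan\theta(X_0)\le\tau$ with $\tau\ge1$. If \eqref{eq:solve} holds at every
step with $\eta=\gamma^2/(12000\tau^2)$, then \eqref{eq:iteration} is well
defined and
\[
\tan\theta(X_k)\le\frac{30\tau}{\gamma}\Big(1-\frac{\sqrt\gamma}{4}\Big)^k .
\]
\end{lem}

The proof is a perturbation argument, given in Appendix~\ref{app:momentum}.

\subsection{Computational Costs}\label{sec:costs}

Take $\tau=1$. We spend $p$ queries on $X_0$. Each step then needs one call to
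Lemma~\ref{lem:solve} and $p$ queries for $A\widehat X$ and $B\widehat X$, which
also give $AX_{k+1}$ and $BX_{k+1}$. Thus the deterministic method
\eqref{eq:iteration} reaches $\tan\theta(X_k)\le\varepsilon$ within
\begin{equation}\label{eq:upper}
p+\big(3p+N_E(\vartheta^p)\big)
\Big\lceil\frac{4}{\sqrt\gamma}\log\frac{30}{\gamma\varepsilon}\Big\rceil
\quad\text{queries},\qquad
\vartheta=\Big(\frac{\gamma^2}{144000\,p\kappa^2}\Big)^5 .
\end{equation}
By \eqref{eq:Nfacts},
$N_E(\vartheta^p)\le\lceil\log_2(1/\vartheta)\rceil N_E(2^{-p})$. This proves
the upper bound in Theorem~\ref{thm:main}. Only $p$ of the queries in each step
use $A$, and the method stores $O(p)$ vectors.

Exact arithmetic matters here. The recurrence in \eqref{eq:pack} can amplify an
error in $\xi_1$ by $(\kappa/\delta)^{p-1}$, and we make no claim about its
behavior in fixed precision.

\section{Lower Bounds for Arbitrary Algorithms}\label{sec:lower}

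In this section we prove the following theorem, which contains the lower bound
in Theorem~\ref{thm:main}.

\begin{thm}\label{thm:lower}
There are absolute constants $c_1,\gamma_0>0$ such that the following holds for
$0<\gamma\le\gamma_0$ and $0<\varepsilon\le1/10$. Suppose an algorithm succeeds
on every $(E,p,\gamma)$-instance using at most $K<\infty$ queries in at most $r$
rounds. Then, with $N=N_E(2^{-p})$,
\[
\text{\upshape(a)}\quad
K\ge c_1\Big(p+\frac{N}{\log(2N)}\Big)\frac{\log(1/\varepsilon)}{\sqrt\gamma},
\qquad\qquad
\text{\upshape(b)}\quad
r\ge c_1N_E(1/2)\,\frac{\log(1/\varepsilon)}{\sqrt\gamma}.
\]
\end{thm}

\subsection{Hard Spectral Measures}

We first convert \eqref{eq:NE} into a statement about one measure on $E$.

\begin{lem}\label{lem:measure}
In each of the following cases there is a finitely supported probability
measure $\nu$ on $E$ such that the stated inequality holds for all real
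polynomials $q$ with $q(0)=1$ and $\deg q\le\ell$.
\begin{enumerate}
\item[(a)] $\int|q|^{2/p}\,d\nu\ge1/8$, where
$\ell=\lfloor(N-1)/k\rfloor$, $N=N_E(2^{-p})$ and $k=\lceil\log_2(2N)\rceil$.
\item[(b)] $\int q^2\,d\nu\ge1/8$, where $\ell=N_E(1/2)-1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We may assume $N\ge2$. The polynomials $Q$ with $Q(0)=1$ and $\deg Q<N$
form an affine space of dimension $N-1$. In it, the closed convex sets
$\{Q:|Q(t)|\le2^{-p}\}$, $t\in E$, have empty intersection. There are at least
$N$ of them, and any $N-1$ have bounded intersection. By compactness and
Helly's theorem, the intersection is already empty over a set $F\subseteq E$ of
at most $N$ points.

Consider the convex hull of the vectors $(|q(t)|^{2/p})_{t\in F}$, over all $q$
with $q(0)=1$ and $\deg q\le\ell$. If it misses the open orthant
$\{y:y_t<1/8\text{ for all }t\}$, a separating hyperplane gives $\nu$.
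Otherwise there is a random such $q$ with $\mathbb E|q(t)|^{2/p}<1/8$ for all
$t\in F$. Let $Q$ be the product of $k$ independent copies of $q$. Then
$\deg Q<N$ and
\[
\mathbb E\sum_{t\in F}|Q(t)|^{2/p}\le N8^{-k}\le1/4 .
\]
Some realization thus satisfies $|Q|\le2^{-p}$ on $F$, a contradiction.

(b) Argue in the same way with $p=1$, but take $Q=\mathbb Eq$ in the last step.
Then $\deg Q<N_E(1/2)$ and $Q(t)^2<1/8$ on $F$, again a contradiction.
\end{proof}

\subsection{The Hard Instance}\label{sec:instance}

Fix $\nu$ as in the corresponding part of Lemma~\ref{lem:measure}. Assume
$\gamma\le1/2$, and define $\lambda$, $a\in(0,1)$ and $\beta$ by
\[
\lambda=\frac{1}{1-\gamma}=\frac{a+a^{-1}}2,\qquad \beta=(1-a^2)^{-1/2}.
\]
Since $\cosh x\ge1+x^2/2$, we have
\begin{equation}\label{eq:loga}
\log(1/a)\le2\sqrt\gamma .
\end{equation}
Choose an integer $J\ge4K+2$ with $a^J\le\varepsilon$. Let $\cH=L^2(\nu)$, and
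let
\[
\cF=\bigoplus_{j=0}^J\cH^{\otimes j}
\]
be the truncated Fock space. We call its $j$th summand \emph{level $j$}. Let
$e_j=1^{\otimes j}$, where $1\in\cH$ is the constant function. Define
$Sx=1\otimes x$ below level $J$, and $S=0$ on level $J$. Let $T$ multiply the
first tensor factor by the variable $t$, and let it act on level $0$ as a fixed
element of $E$. Then $T$ is self-adjoint with spectrum in $E$, and
$TSx=t\otimes x$ below level $J$. Put
\[
C_0=\frac{S+S^*}2+\frac a2\,e_Je_J^*,\qquad
C_1=\Big(\lambda-\frac{a}{2\beta^2}\Big)e_0e_0^*
+\Big(\frac1{2\beta}-\frac12\Big)(e_0e_1^*+e_1e_0^*).
\]

\begin{lem}\label{lem:spectrum}
The spectrum of $C_0$ lies in $[-1,1]$. The operator $C_0+C_1$ has the simple
eigenvalue $\lambda$, with eigenvector $v=\beta e_0+\sum_{j=1}^Ja^je_j$, and its
other eigenvalues lie in $[-1,1]$.
\end{lem}

\begin{proof}
The span of $e_0,\dots,e_J$ is invariant under $S$ and $S^*$. On its orthogonal
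complement both operators equal the contraction $(S+S^*)/2$. On the span,
$C_0$ is tridiagonal with absolute row sums at most $1$. There $C_0+C_1$ is
tridiagonal with off-diagonal entries $1/(2\beta),1/2,\dots,1/2$ and diagonal
entries $\lambda-a/(2\beta^2),0,\dots,0,a/2$. The eigenvalue equation for $v$
can be checked row by row. The diagonal is nonnegative, so Gershgorin's theorem
gives the lower bound $-1$. Deleting the first row and column leaves a matrix of
norm at most $1$. By interlacing, only one eigenvalue exceeds $1$.
\end{proof}

Choose $D>4p(K+p)\dim\cF$, and identify $\R^p$ with the span of the first $p$
coordinate vectors $f_1,\dots,f_p$ of $\R^D$. Let $S$ and $T$ act on
$\cF\otimes\R^D$ through the first factor, and put
\[
C=C_0\otimes I_D+C_1\otimes P_{\R^p}.
\]
Let $O$ be a Haar random isometry from $\cF\otimes\R^D$ onto $\R^d$, where
$d=D\dim\cF$. The instance is
\[
M=I,\qquad B=OTO^*,\qquad A=\lambda^{-1}OT^{1/2}CT^{1/2}O^*,\qquad
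\mu=1-\gamma .
\]
We let $x\in\cF\otimes\R^D$ \emph{represent} the vector $OT^{-1/2}x\in\R^d$.
Under this correspondence, the $B$-inner product becomes the inner product of
$\cF\otimes\R^D$, and a query $x$ returns $\lambda^{-1}TCx$ and $Tx$. The
columns of $X_0$ are represented by $e_0\otimes f_i$, $i\le p$.

By Lemma~\ref{lem:spectrum}, the dominant eigenspace is represented by
$v\otimes\R^p$, and (i) and (ii) of Definition~\ref{def:instance} hold. Since
$\sum_{j\ge1}a^{2j}=a^2\beta^2$, (iii) holds too, and $\|v\|^2\le2\beta^2$.

Next we describe what queries can achieve inside $\cF\otimes\R^p$. Let
$W_0=e_0\otimes\R^p$. For a subspace $W\subseteq\cF\otimes\R^p$ supported below
level $J$, define
\[
W^+:=W_0\oplus(\cH\otimes W).
\]
This space is $T$-invariant, and $S^*W^+=W$. Call $W$ \emph{closed} if
$W_0\subseteq W\subseteq W^+$. If $W$ is closed, then it is $S^*$-invariant and
$W^+$ is closed. A \emph{move} adjoins to $W$ one vector
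\begin{equation}\label{eq:move}
z=t\otimes s+Ty,\qquad s,y\in W .
\end{equation}
If $W$ is closed, then $z\in W^+$, so the enlarged space is closed. A move, or a
passage from $W$ to $W^+$, raises the highest occupied level by at most one. We
use at most $4K$ such operations, so level $J$ is never reached.

\begin{lem}\label{lem:reduction}
Under the hypothesis of Theorem~\ref{thm:lower}, some sequence of at most $2K$
moves leads from $W_0$ to a space $W$ with
\begin{equation}\label{eq:close}
\sum_{i=1}^p\dist(v\otimes f_i,W)^2\le4p\beta^2\varepsilon^2 .
\end{equation}
The moves fall into at most $r$ consecutive rounds, and each move takes $s$ and
$y$ from the space available at the start of its round.
\end{lem}

The reason is that the part of a query outside the span of known vectors is
random, and so falls almost entirely into the $D-p$ extra copies of $\cF$. The
proof is in Appendix~\ref{app:reduction}. The rest of the argument is
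deterministic.

\subsection{Encoding a Run as a Contraction}

Cut the moves of Lemma~\ref{lem:reduction} into $m$ consecutive \emph{windows}.
For part (a) of Theorem~\ref{thm:lower}, a window consists of
$\max\{p,\ell+1\}$ moves. For part (b), it consists of $\ell+1$ rounds. Here
$\ell$ is taken from the corresponding part of Lemma~\ref{lem:measure}, and the
last window may be shorter. Define
\[
V_0=W_0,\qquad
V_k=V_{k-1}^++\spn\{z:\ z\text{ is adjoined in window }k\},\qquad V=V_m .
\]
Each $V_k$ is obtained from $V_{k-1}^+$ by moves. So
\begin{equation}\label{eq:flag}
V_0\subseteq V_0^+\subseteq V_1\subseteq V_1^+\subseteq\dots\subseteq V_m
\end{equation}
is a chain of closed subspaces, and $W\subseteq V$. Let $U=P_VS|_V$. Since
$U^*=S^*|_V$, the operator $U$ is a nilpotent contraction. It is block lower
triangular with respect to the $2m+1$ successive orthogonal differences in
\eqref{eq:flag}.

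\begin{lem}\label{lem:windows}
The diagonal blocks of $U$ have, in total, at most $pm$ singular values larger
than $15/16$.
\end{lem}

\begin{proof}
The blocks on $V_0$ and on $V_{k-1}^+\ominus V_{k-1}$ vanish, because
$S^*V_0=0$ and $S^*V_{k-1}^+=V_{k-1}$. It remains to consider the block $U_k$ on
$Z_k=V_k\ominus V_{k-1}^+$. For $c\in Z_k$ we have
$U_kc=P_{Z_k}(1\otimes c)$, and so
\begin{equation}\label{eq:defect}
\|1\otimes c-U_kc\|^2=\|c\|^2-\|U_kc\|^2 .
\end{equation}
If $\|c\|=1$ and $\|U_kc\|>15/16$, this quantity is less than $1/8$.

Let $\Pi$ be the projector onto the orthogonal complement of $V_{k-1}^+$. It
commutes with $T$, and $\Pi(t\otimes s)=t\otimes(I-P_{V_{k-1}})s$. The space
$Z_k$ is spanned by the projections $\tilde z_i=\Pi z_i$ of the vectors adjoined
in window $k$. Regard them as vector-valued functions of the variable $t$ of the
first tensor factor. Projecting \eqref{eq:move} gives
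\begin{equation}\label{eq:recurrence}
\tilde z_i(t)=t\Big(\tilde s_i+\sum_{j<i}\Gamma_{ji}\,\tilde z_j(t)\Big),
\end{equation}
with constant vectors $\tilde s_i$ and scalars $\Gamma_{ji}$. A move that takes
$s$ and $y$ from $V_{k-1}$ has $\tilde z_i=0$. This applies to the first move of
the window, and in case (b) to its whole first round.

\emph{Case (a).} If $p\ge\ell+1$, then $\dim Z_k\le p$ and there is nothing to
prove. Otherwise discard the first move, and collect the remaining
$\tilde z_i$, at most $\ell$ of them, as the columns of $Z(t)$. By
\eqref{eq:recurrence}, $Z(t)=t\widetilde S(I-t\Gamma)^{-1}$, where
$\widetilde S$ has columns $\tilde s_i$ and $\Gamma$ is strictly upper
triangular.

Suppose $U_k$ has $p$ singular values larger than $15/16$. Let $L$ have the
corresponding orthonormal right singular vectors $c_1,\dots,c_p$ as columns.
Choose $H$ so that the columns of $Z(\cdot)H$ are $U_kc_1,\dots,U_kc_p$. Put
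\[
R(t)=L^*\big(L-Z(t)H\big)=I_p-tL^*\widetilde S(I-t\Gamma)^{-1}H .
\]
By \eqref{eq:defect}, $\int\|R\|_F^2\,d\nu<p/8$. Since $\det(I-t\Gamma)=1$,
Sylvester's determinant identity gives
\[
q(t):=\det R(t)=\det\big(I-t\Gamma-tHL^*\widetilde S\big).
\]
So $q$ has degree at most $\ell$, and $q(0)=1$. The arithmetic-geometric mean
inequality gives $|q|^{2/p}\le\|R\|_F^2/p$. Hence $\int|q|^{2/p}d\nu<1/8$,
contradicting Lemma~\ref{lem:measure}(a).

\emph{Case (b).} The sum in \eqref{eq:recurrence} involves only earlier rounds.
Every element of $Z_k$ is thus a polynomial in $t$ of degree at most $\ell$
that vanishes at $0$. For a unit vector $c\in Z_k$, apply
Lemma~\ref{lem:measure}(b) to $q(t)=1-\langle c,(U_kc)(t)\rangle$. It gives
$\|1\otimes c-U_kc\|^2\ge1/8$. So $U_k$ has no singular value above $15/16$.
\end{proof}

\subsection{Resolvent Growth and the Proof of Theorem~\ref{thm:lower}}

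The next lemma bounds the resolvent of such a contraction on a circle of fixed
radius larger than one. The bound does not depend on the sizes of the blocks.

\begin{lem}\label{lem:growth}
Let $U$ be a nilpotent contraction on a space of dimension at least $p$. Suppose
it is block lower triangular with $b$ diagonal blocks, which have in total at
most $\rho$ singular values larger than $15/16$. Then, for an absolute constant
$c_3$,
\[
\log\vol_p\big((I-zU)^{-1}\big)\le c_3(\rho+pb)
\qquad\text{for all complex $z$ with }|z|=r_1:=1+\tfrac1{192}.
\]
\end{lem}

\begin{proof}
Let $U^{(l)}$ be the $l$th block subdiagonal of $U$. Conjugating by
$\blkdiag(2^{-1}I,\dots,2^{-b}I)$ turns $U$ into
$\widehat U=\sum_{l\ge0}2^{-l}U^{(l)}$. Each matrix
$U(\phi)=\sum_le^{il\phi}U^{(l)}$ is unitarily similar to $U$. The Poisson
kernel $\mathcal P(\phi)=\sum_{l\in\mathbb Z}2^{-|l|}e^{il\phi}$ has mean $1$
and is at least $1/3$. Therefore
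\[
\Big\|\widehat U-\tfrac13U^{(0)}\Big\|
=\Big\|\frac1{2\pi}\int_0^{2\pi}U(\phi)
\big(\mathcal P(\phi)-\tfrac13\big)\,d\phi\Big\|\le\frac23 .
\]
Put $\omega=1/48$. Clipping the singular values of $U^{(0)}$ at $15/16$ gives a
splitting $\widehat U=F_1+F_2$ with $\|F_1\|\le1-\omega$, $\|F_2\|\le\omega$ and
$\operatorname{rank}F_2\le\rho$.

For $|z|\le r_2:=1+\omega/2$ we have $\|(I-zF_1)^{-1}\|\le2/\omega$. Factor
\[
I-z\widehat U=(I-zF_1)H(z),\qquad H(z)=I-z(I-zF_1)^{-1}F_2 .
\]
Then $\|H(z)\|\le4$. At most $\rho$ singular values of $H(z)$ exceed $1$,
because $H(z)$ is the identity on $\ker F_2$. Since $\widehat U$ is nilpotent,
$\det H(z)=1/\det(I-zF_1)$ has no zeros. Hence
\[
u(z)=\rho\log4-\log|\det H(z)|
\]
is nonnegative and harmonic on $|z|\le r_2$, with $u(0)=\rho\log4$. On the
circle $|z|=r_1=1+\omega/4$, Harnack's inequality gives
\[
u(z)\le\frac{r_2+r_1}{r_2-r_1}\,u(0)\le\frac{12}\omega\,\rho\log4 .
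\]
The product of the $p$ smallest singular values of $H(z)$ is at least
$4^{-\rho}|\det H(z)|=e^{-u(z)}$. So
$\vol_p((I-z\widehat U)^{-1})\le e^{u(z)}(2/\omega)^p$. Undoing the conjugation
costs a factor of at most $2^{pb}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $\gamma_0$ so small that $1/a<r_1$, which is possible by
\eqref{eq:loga}. Let $\iota:\R^p\to V$ be the isometry $f\mapsto e_0\otimes f$.
Define the matrix polynomials
\[
\sigma(z)=(I-zU)^{-1}\iota,\qquad \Phi(z)=(I-U^*U)^{1/2}\sigma(z).
\]
We have $\sigma(z)=\iota+zU\sigma(z)$, and the ranges of $\iota$ and $U$ are
orthogonal. Hence, for complex $w$ and $z$,
\begin{equation}\label{eq:kernel}
\sigma(w)^*\sigma(z)=I_p+\bar wz\,\sigma(w)^*U^*U\sigma(z).
\end{equation}
So $\Phi(w)^*\Phi(z)=I_p$ whenever $\bar wz=1$. In particular,
\begin{equation}\label{eq:inner}
\vol_p\Phi(z)=1\quad\text{for }|z|=1,\qquad\qquad
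\vol_p\Phi(1/a)\cdot\vol_p\Phi(a)\ge1 .
\end{equation}

We next show that $\Phi(a)$ is small. Let $v'=\sum_{j=0}^Ja^je_j$. Since $V$ is
$S^*$-invariant, $P_VS=UP_V$, and so $P_V(v'\otimes f_i)=\sigma(a)f_i$. Since
$(v-v')\otimes f_i\in W_0\subseteq V$,
\[
\dist(v\otimes f_i,V)^2=\beta^2(1-a^{2J+2})-\|\sigma(a)f_i\|^2 .
\]
Using \eqref{eq:kernel} with $w=z=a$, we obtain
\[
\|\Phi(a)f_i\|^2=\frac{1-(1-a^2)\|\sigma(a)f_i\|^2}{a^2}
=\frac{\beta^{-2}\dist(v\otimes f_i,V)^2+a^{2J+2}}{a^2}.
\]
By \eqref{eq:close} and the choice of $J$,
$\|\Phi(a)\|_F^2\le5p\varepsilon^2/a^2\le9p\varepsilon^2$. So
$\vol_p\Phi(a)\le(3\varepsilon)^p$. Since $\varepsilon\le1/10$,
\eqref{eq:inner} yields
\begin{equation}\label{eq:large}
\log\vol_p\Phi(1/a)\ge p\log\frac1{3\varepsilon}
\ge\frac p2\log\frac1\varepsilon .
\end{equation}

The function $\log\vol_p\Phi(z)$ is subharmonic, since it is the logarithm of
the norm of a vector polynomial. It vanishes on $|z|=1$. By
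Lemmas~\ref{lem:windows} and~\ref{lem:growth}, it is at most $c_3p(3m+1)$ on
$|z|=r_1$. The three circles theorem and \eqref{eq:loga} give
\[
\log\vol_p\Phi(1/a)\le c_3p(3m+1)\frac{2\sqrt\gamma}{\log r_1}.
\]
Comparing with \eqref{eq:large}, we find
$3m+1\ge c_4\gamma^{-1/2}\log(1/\varepsilon)$ for an absolute constant $c_4>0$.
After decreasing $\gamma_0$ and $c_4$, the same bound holds for $m-1$.

At least $m-1$ windows are full. In case (a) this gives
$2K\ge(m-1)\max\{p,\ell+1\}$, where $\ell+1\ge N/\lceil\log_2(2N)\rceil$. In
case (b) it gives $r\ge(m-1)N_E(1/2)$. Both claims follow.
\end{proof}

\section{Theoretical Illustrations}

\subsection{Simple Examples}

In these examples we fix $\gamma\le\gamma_0$ and
$\varepsilon\le\min\{\gamma,1/10\}$. We measure costs in units of
$\gamma^{-1/2}\log(1/\varepsilon)$.

\begin{example}\label{ex:interval}
\textbf{Only the condition number is known.} Let $E=[1,\kappa]$ with
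$\kappa\ge2$. Chebyshev polynomials are optimal in \eqref{eq:NE}, so
$N_E(2^{-p})=\Theta(p\sqrt\kappa)$. The cost is
$\Omega(p\sqrt\kappa/\log(p\kappa))$ and
$O(p\sqrt\kappa\log(p\kappa/\gamma))$. In this case, treating the columns by
separate linear solves is optimal up to logarithms.
\end{example}

\begin{example}\label{ex:nodes}
\textbf{A discrete spectrum.} Let $E_n$ consist of the $n+1$ extreme points of
the Chebyshev polynomial of degree $n$ on $[1,4n^2]$. The values at $0$ of the
Lagrange basis polynomials alternate in sign. So every $q$ of degree at most $n$
satisfies
\[
|q(0)|\le\cosh\Big(2n\operatorname{artanh}\frac1{2n}\Big)\max_{E_n}|q|
\le\frac53\max_{E_n}|q| .
\]
Hence $N_{E_n}(\delta)=n+1$ for all $0<\delta\le1/2$. By \eqref{eq:upper} and
both parts of Theorem~\ref{thm:lower}, the optimal cost is $\Theta(p+n)$, with
absolute constants and no logarithmic loss.

A method that accesses $A$ and $B$ only through products with $d\times p$
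matrices spends at least $p$ queries per round. By Theorem~\ref{thm:lower}(b),
its worst-case cost is $\Omega(pn)$. For $n=p$ it loses a factor of order $p$.
\end{example}

\begin{example}
\textbf{The better preconditioner depends on $p$.} Compare $E_n$ with the
interval $[1,n]$ as $n\to\infty$. The interval has the smaller condition number.
For $p=1$ it is also the cheaper case, with cost $O(\sqrt n\log n)$ against
$\Theta(n)$. For $p=n$ its cost is $\Omega(n^{3/2}/\log n)$, while the cost for
$E_n$ is still $\Theta(n)$. So no score of $E$ that ignores $p$ ranks
preconditioners correctly in this model.
\end{example}

\subsection{Canonical Correlation Analysis}

Let $\Sigma_{xx}$ and $\Sigma_{yy}$ be the SPD covariance matrices of two data
sets, and let $\Sigma_{xy}$ be their cross-covariance. Put
\begin{equation}\label{eq:cca}
A=\begin{bmatrix}0&\Sigma_{xy}\\ \Sigma_{xy}^{\T}&0\end{bmatrix},\qquad
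B=\blkdiag(\Sigma_{xx},\Sigma_{yy}),\qquad M=\blkdiag(M_{xx},M_{yy}).
\end{equation}
The positive eigenvalues of $(A,B)$ are the nonzero canonical correlations, and
the corresponding eigenvectors are the stacked pairs of canonical weights. We
call an instance of the form \eqref{eq:cca} a \emph{CCA instance}. Queries are
products with the covariance matrices.

\begin{cor}
Theorems~\ref{thm:main} and~\ref{thm:lower} remain true, with other absolute
constants, if algorithms need only succeed on CCA instances.
\end{cor}

\begin{proof}
Only the lower bounds need proof. Let $(A',B',M',\mu',X_0')$ be an
$(E,p,2\gamma)$-instance, with eigenpairs $(\lambda_i,v_i)$. Set
\[
\Sigma_{xx}=\Sigma_{yy}=B',\qquad \Sigma_{xy}=\frac{A'+B'}2,\qquad
M_{xx}=M_{yy}=M',\qquad \mu=\frac{1+\mu'}2,
\]
and let $X_0$ be two stacked copies of $X_0'/\sqrt2$. The pencil \eqref{eq:cca}
has eigenvalues $\pm(1+\lambda_i)/2\in[-1,1]$, with eigenvectors
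$(v_i,\pm v_i)/\sqrt2$. In particular $A+B$ is positive semidefinite, so it is
the joint covariance matrix of two data sets. We have thus built a CCA instance
with parameters $(E,p,\gamma)$.

Each query to it is answered by two queries to $(A',B')$ in the same round. Let
$X$ be an output, with upper and lower halves $X_x$ and $X_y$. Project
$B$-orthogonally onto the vectors of the form $(u,u)$, a subspace that contains
the dominant eigenspace. This shows $\err(X_x+X_y)\le\err(X)$. So an algorithm
for CCA yields one for all $(E,p,2\gamma)$-instances, and
Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Conclusions}

For dominant eigenspaces and CCA, the worst-case query cost on the generalized
Stiefel manifold is, up to logarithms, the product of an outer factor
$\gamma^{-1/2}\log(1/\varepsilon)$ and an inner factor $p+N_E(2^{-p})$. The
inner factor gives a criterion for comparing preconditioners that is valid for
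every number of columns and is not tied to a particular method.

Our model has three limitations. First, the hard instances have very large
dimension and very large multiplicities. The lower bound therefore does not
exclude gains from deflating a bounded number of outlying eigenvalues, as
Dominant Subspace Preconditioning does in~\cite{SA19}. Second, products with $A$
and with $B$ are counted together. Third, the advantage over block methods is
proved in exact arithmetic. It remains open how much of that advantage survives
at a given working precision, and whether the logarithmic factors in
Theorem~\ref{thm:main} can be removed for every $E$.

\appendix

\section{Further Details on the Upper and Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:momentum}}\label{app:momentum}

Use coordinates in the $B$-orthonormal eigenbasis. Then $B^{-1}A$ becomes a
diagonal matrix $\Lambda$ with $\|\Lambda\|\le1$, and $X_k$ has orthonormal
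columns. We drop the index $k$. A prime denotes the first $p$ rows of a matrix
and a double prime the remaining rows. Write
$\Lambda+(1-\mu)I=\blkdiag(D_1,D_2)$. The entries of $D_1$ lie in
$[1+\gamma,3]$, and those of $D_2$ lie in $[-1,1]$. Before normalization, a step
of \eqref{eq:iteration} is
\[
\widehat X=2\blkdiag(D_1,D_2)X-Y+\Delta,\qquad \widehat Y=X,
\]
where $\Delta$ is twice the error of the solver.

The exact value of $B^{-1}G$ is $(\Lambda XX^{\T}-XX^{\T}\Lambda)X$. The
projector onto the dominant eigenspace commutes with $\Lambda$ and is at
distance $\sin\theta(X)$ from $XX^{\T}$. So $B^{-1}G$ has norm at most
$2\sin\theta(X)$, and \eqref{eq:solve} gives $\|\Delta\|\le4\eta\tan\theta(X)$.

Put $g=\sqrt\gamma$, $\Omega=D_1+(D_1^2-I)^{1/2}$ and
$\Psi=D_2+i(I-D_2^2)^{1/2}$. Then $(1+g)I\preceq\Omega\preceq6I$, the matrix
$\Psi$ is unitary, $\Omega+\Omega^{-1}=2D_1$, and $\Psi+\Psi^{-1}=2D_2$. Define
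\[
P=X'-\Omega^{-1}Y',\qquad F=X'-\Omega Y',\qquad Q=X''-\Psi^{-1}Y''.
\]
The step becomes
\begin{equation}\label{eq:modes}
\widehat P=\Omega P+\Delta',\quad
\widehat F=\Omega^{-1}F+\Delta',\quad
\widehat Q=\Psi Q+\Delta'',\quad
\widehat X''=\widehat Q+\Psi^{-1}X''.
\end{equation}
The ratios $FP^{-1}$, $QP^{-1}$ and $X''P^{-1}$ are unchanged by the
normalization. We prove by induction that $P$ is invertible and that
\begin{equation}\label{eq:induction}
\|FP^{-1}\|\le1,\qquad
\varphi:=\|X''P^{-1}\|+\frac4g\|QP^{-1}\|
\le\frac{5\tau}g\Big(1-\frac g4\Big)^k .
\end{equation}
This holds for $k=0$, since then $P=F=X'$ and $Q=X''$.

Assume \eqref{eq:induction} at step $k$. We have
\[
X'P^{-1}=(\Omega-\Omega^{-1})^{-1}(\Omega-\Omega^{-1}FP^{-1}).
\]
The singular values of $\Omega-\Omega^{-1}$ lie in $[g,6]$, and those of
$\Omega-\Omega^{-1}FP^{-1}$ lie in $[g,7]$. Hence $X'$ is invertible, and
\begin{equation}\label{eq:tan}
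\tan\theta(X)=\|X''(X')^{-1}\|\le\frac{6\varphi}g,\qquad
\|P^{-1}\|=\|XP^{-1}\|\le\frac7g+\varphi\le\frac{12\tau}g .
\end{equation}
By the choice of $\eta$,
\[
\zeta:=\|\Delta P^{-1}\|\le\frac{288\,\eta\tau\varphi}{g^2}
\le\frac{g^2\varphi}{40\tau}\le\frac g8 .
\]
By \eqref{eq:modes}, $\widehat P$ is invertible and
$\|P\widehat P^{-1}\|\le1/(1+g-\zeta)$. Therefore
\[
\|\widehat F\widehat P^{-1}\|\le\frac{1+\zeta}{1+g-\zeta}\le1,\qquad
\widehat\varphi\le\frac{(1+g/4)\varphi+5\zeta/g}{1+g-\zeta}
\le\frac{1+3g/8}{1+7g/8}\,\varphi\le\Big(1-\frac g4\Big)\varphi .
\]
As above, $\widehat X'$ is then invertible, so the normalization is well
defined. This completes the induction. The lemma follows from
\eqref{eq:induction} and \eqref{eq:tan}.\qed

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

Run the algorithm on the random instance of Section~\ref{sec:instance}. Treat
its $p$ output columns as a last batch of submitted vectors, which receive no
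answer. Let $\mathcal K\subseteq\R^d$ be the span of the columns of $X_0$ and of
all vectors submitted or returned so far. Within a round, we add the submitted
vectors to $\mathcal K$ one at a time, before any of the answers.

We expose $O$ gradually. Condition on the random choices of the algorithm, on
the history, and on the restriction of $O^*$ to $\mathcal K$. By invariance of
Haar measure, $O^*$ then maps $\mathcal K^\perp$ onto $(O^*\mathcal K)^\perp$ as
a Haar random isometry. This remains true after each step, because a step only
evaluates $O^*$ or $O$ at a vector determined by what is already exposed.

Suppose a submitted vector has a nonzero component $u$ orthogonal to
$\mathcal K$. Then $O^*u$ has a uniformly distributed direction in
$(O^*\mathcal K)^\perp$. So we can realize it as a multiple of the projection
onto that space of a new independent standard Gaussian vector
$g_i\in\cF\otimes\R^D$. The representative of the submitted vector is then a
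linear combination of $T^{1/2}g_i$ and the representatives of earlier vectors.
At most $K+p$ Gaussian vectors are used, and we draw any unused ones
independently.

View each $g_i$ as a matrix with $\dim\cF$ rows and $D$ columns. Let
$\cG\subseteq\R^D$ be the span of all their rows. Then
$T^{1/2}g_i\in\cF\otimes\cG$, and $\cG$ is a uniformly random subspace of
dimension $(K+p)\dim\cF$. By the choice of $D$,
\[
\mathbb E\|P_{\cG}P_{\R^p}\|_F^2=\frac{p\dim\cG}D<\frac14 .
\]
So $\|P_{\cG}P_{\R^p}\|^2\le1/2$ with probability greater than $1/2$. Fix a run
in which this holds and the output satisfies $\err(X)\le\varepsilon$.

We construct the moves so that, after each round, $\mathcal K$ is represented
inside $W+\cF\otimes\cG$, where $W$ is the current closed space. Initially this
holds with $W=W_0$. By the preceding paragraphs, each vector submitted in the
next round is represented by $x+x'$, with $x\in W$ and $x'\in\cF\otimes\cG$.

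The space $\cF\otimes\cG$ is invariant under $T$ and $C_0\otimes I_D$. The range
of $C_1\otimes P_{\R^p}$ lies in $W_0+SW_0$. Also $S^*x\in W$, and $x$ has no
component on level $J$. Hence there are $w_1,w_2\in W_0$ such that, modulo
$\cF\otimes\cG$,
\[
T(x+x')\equiv Tx,\qquad
TC(x+x')\equiv
t\otimes\big(\tfrac12x+w_1\big)+T\big(\tfrac12S^*x+w_2\big).
\]
Both right-hand sides are of the form \eqref{eq:move}, with $s$ and $y$ in the
space available at the start of the round. Adjoining them takes two moves per
query and preserves the invariant.

At the end, $\range X$ is represented inside $W+\cF\otimes\cG$. Let
$u\in\cF\otimes\R^p$, $x\in W$ and $x'\in\cF\otimes\cG$. The bound on
$\|P_{\cG}P_{\R^p}\|$ gives $\|u-x-x'\|^2\ge\frac12\|u-x\|^2$. Taking
$u=v\otimes f_i$ and summing over $i$, we conclude that
\[
\sum_{i=1}^p\dist(v\otimes f_i,W)^2\le2p\|v\|^2\err(X)^2
\le4p\beta^2\varepsilon^2 .
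\]
This is \eqref{eq:close}.\qed

\end{document}
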